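# Implicit bias at training time makes learning curves collapse: a proof for deep polynomial networks with a generic teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Plotted against the norm $\lambda$ of the model, the test error of classifiers has been observed to follow a power law, and curves for different sample sizes $P$ collapse after rescaling. The proposed explanation is a training-time implicit bias: at each moment, the model is close to the best model of the same norm. We prove this principle for homogeneous polynomial networks of any depth and width, trained with the logistic loss. The architecture is fixed and $P$ is large. Labels come from a generic teacher of that architecture with a smooth, irreducible decision boundary, and the classes have Lipschitz, compactly supported densities that touch. Suppose gradient flow, or steepest descent in any other norm, brings the loss below a constant with bounded weights. Then, for all large $\lambda$, it stays within $O(1/\lambda+1/P)$ of the global minimizer at its current norm. We deduce the early power laws and the collapse onto a random master curve, which is the learning curve of a perceptron trained on a Poisson process. The loss condition holds automatically for wide networks with a large random initialization and zero readout. For leaky ReLU networks of decreasing widths started near the teacher, we prove an early law and the collapse up to norms of order $P$.

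## 1 Introduction

The test error of a trained network often decays as a power of the number of examples, $\epsilon\sim P^{-\gamma}$ (Hestness et al., 2017). D'Amico, Bocchi and Negri (2025) found that this law is the endpoint of laws that hold during training. They plotted the test error against a norm $\lambda$ of the model. The curves start as $\epsilon\sim\lambda^{-\gamma_1}$, level off at $\lambda\sim P^{\gamma_2}$, and collapse after rescaling, which gives $\gamma=\gamma_1\gamma_2$.

Their explanation is that a model whose norm has grown to $\lambda$ behaves like the minimizer of the loss at fixed norm $\lambda$. They supported it by comparing perceptron simulations with a replica calculation, and left open both a quantitative version and a counterpart for deep networks. The margin theory of deep networks does not supply one. It starts after the data are separated, describes the limit of infinite time, and yields stationary points rather than global optima.

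Here we prove the principle in a teacher–student setting, for a fixed architecture and large $P$. Section 2 defines the model and a **perceptron that lives on the teacher's decision boundary**. Section 3 shows that, below a loss threshold independent of $P$, **deep polynomial networks follow the global fixed-norm minimizer**. It then derives the **dynamical scaling laws and the collapse**, and treats random initialization and leaky ReLU networks. Section 4 discusses the scope of the results. Proofs are in the appendices.

**Related works.** For linear classifiers, gradient descent converges in direction to the maximum-margin solution (Soudry et al., 2018), as does the regularization path (Ji et al., 2020). Wu et al. (2025) bound the angle between the two paths by $\pi/4$ at all times, for every smooth convex loss. The static perceptron problem is studied by Aubin et al. (2020) and by Kuchelmeister and van de Geer (2023).

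For homogeneous networks, Lyu and Li (2020) and Tsilivis et al. (2024) show that limit directions are KKT points of a margin problem, once the loss is below order $1/P$. Such points need not be local optima (Vardi et al., 2022). Our control of the weight norm extends their monotone-margin argument to times before separation.

The boundary-layer picture appears in recent work on single-layer models trained online or on the population loss (Liu et al., 2026; Kühn et al., 2026; Lee et al., 2026). Slow motion along a steep valley is discussed by Wen et al. (2025). The rate $1/P$ is classical (Amari et al., 1992), as are Poisson limits of boundary estimators (Knight, 2001; Chernozhukov and Hong, 2004). Generalized critical values were applied to network losses by Kranz et al. (2025).

## 2 Learning curve of the boundary perceptron

**Model definition.** Let $\mathcal Q$ be the space of polynomials of degree at most $k$ on $\mathbb R^d$. Give it any Euclidean norm $|\cdot|$, for instance the root-mean-square value on the inputs. A *network* is a polynomial map $F:\mathbb R^N\to\mathcal Q$, homogeneous of degree $D\ge1$, and its *norm* is $\lambda=|F(\theta)|$. The closure $\mathcal V$ of the image of $F$ is a cone, of dimension $m+1$; we assume $m\ge1$. Examples are perceptrons, deep linear networks, and convolutional or fully connected networks with monomial activation, such as

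$$F(\theta)(x)=W_{n+1}\,\sigma\big(W_n\cdots\sigma(W_1(x,1))\big),\qquad \sigma(z)=z^r,\qquad k=r^n. \tag{1}$$

The teacher is $f^*=F(\theta^*)/|F(\theta^*)|$. Its decision boundary is $\Gamma=\{f^*=0\}$, and labels are $y=\operatorname{sign}f^*(x)$. We assume:

- **(A1)** $f^*$ is irreducible of degree $k$, and $\nabla f^*\neq0$ on $\Gamma$.
- **(A2)** The input density equals $p_\pm$ on $\{\pm f^*>0\}$. The functions $p_\pm$ are Lipschitz and compactly supported, and both are positive at some common point of $\Gamma$.

In (1), if $d\ge2$ and all hidden widths exceed $d$, then (A1) holds for almost every $\theta^*$. Indeed, the network can represent $x_1^k+\dots+x_d^k-1$. Having degree $k$ and a smooth complex projective zero set is a Zariski-open condition, and it implies (A1).

With $\ell(z)=\log(1+e^{-z})$ and $P$ independent examples, the training loss and the test error are

$$L(f)=\frac1P\sum_{i=1}^P\ell(y_if(x_i)),\qquad \epsilon(f)=\Pr\big(yf(x)\le0\big).$$

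The *fixed-norm solution* $\hat f_\lambda$ is a global minimizer of $L$ on $\{f\in\mathcal V:|f|=\lambda\}$. This is in general a non-convex problem.

**The boundary layer.** At large $\lambda$, only inputs within about $1/\lambda$ of $\Gamma$ matter. Let $T$ be the subspace of the range of $dF(\theta^*)$ orthogonal to $f^*$. For almost every teacher it has dimension $m$. On $\Gamma\times\{\pm1\}$ define $d\nu=p_y(x)\,dS(x)/|\nabla f^*(x)|$, where $dS$ is surface measure. For $w\perp f^*$ put

$$\mathcal E(w)=\int(-yw(x))_+\,d\nu,\qquad \mathcal L(w)=\int\!\!\int_0^\infty\ell(z+yw(x))\,dz\,d\nu .$$

These are the limits of $\lambda$ times the test error and test loss of $\lambda f^*+w$.

Let $b$ be the minimizer of $\mathcal L$ on $T$. It vanishes exactly when $\int yu(x)\,d\nu=0$ for all $u\in T$. So $b=0$ if the density is continuous across $\Gamma$. If one class of such a density is subsampled and the range of $dF(\theta^*)$ contains the constants, then $b\ne0$.

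**The master curve.** Let $(\eta_i,x_i,y_i)_{i\ge1}$ be a Poisson process on $(0,\infty)\times\Gamma\times\{\pm1\}$ with intensity $d\eta\,d\nu$. For $0<s\le\infty$ define

$$v_s=\underset{v\in T}{\arg\min}\sum_i\ell\big(s[\eta_i+y_iv(x_i)]\big),\qquad v_\infty=\underset{v\in T}{\arg\max}\ \min_i\,[\eta_i+y_iv(x_i)],\qquad \Phi(s)=\mathcal E(v_s). \tag{2}$$

This is a convex perceptron problem. Appendix A shows that, almost surely, the optimizers are unique and $0<\Phi(\infty)<\infty$.

## 3 Scaling laws in learning curves of deep networks

**Methods.** Fix a norm $\|\cdot\|$ on $\mathbb R^N$, with dual $\|\cdot\|_*$. A *steepest flow* is a locally absolutely continuous path $\theta(t)$, $t\geq 0$, such that for almost every $t$

$$\|\dot\theta\|=\|\nabla_\theta L\|_*,\qquad \dot L=-\|\nabla_\theta L\|_*^2 .$$

This covers gradient flow and, up to a change of time, the continuous versions of sign, coordinate and spectral descent. We write $f_t=F(\theta(t))$, $\lambda(t)=|f_t|$ and $\epsilon(t)=\epsilon(f_t)$.

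Given $L_0$ and $R$, a flow is *admissible* if at some time $L\le L_0$ and $\|\theta\|\le R$. We then count time from that moment.

**Main result 1: Training-time implicit bias.**

**Theorem 1.** *Fix the architecture and the norm $\|\cdot\|$. For almost every $\theta^*$, under (A1) and (A2), there is $L_0>0$ with the following property. For all $R,\delta>0$ there are $C,\Lambda$ such that, for large $P$ and with probability at least $1-\delta$, the solution $\hat f_\lambda$ is unique for all $\lambda\ge\Lambda$, and every admissible flow satisfies*

$$\lambda(t)\to\infty,\qquad C^{-1}\lambda(t)\le\|\theta(t)\|^D\le C\lambda(t),$$

$$\big|f_t-\hat f_{\lambda(t)}\big|\le C\Big(\frac1{\lambda(t)}+\frac1P\Big)\quad\text{whenever }\lambda(t)\ge\Lambda. \tag{3}$$

None of $L_0,\Lambda,C$ depends on $P$. Both functions in (3) have size $\lambda$, so their angle is $O(\lambda^{-2}+(\lambda P)^{-1})$. The weights need not be identifiable, and we do not assume that they converge in direction.

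The mechanism is a separation of scales. The slope of $\log L$ along the norm is of order $1/\lambda+1/P$, while its curvature in the other directions of $\mathcal V$ is of order one. The decision boundary therefore relaxes before the norm has changed appreciably.

**Main result 2: Dynamical scaling laws and collapse.**

**Theorem 2.** *In the setting of Theorem 1, admissible flows with a fixed $R$ obey the following laws.*

1. *With probability at least $1-\delta$, whenever $\Lambda\le\lambda=\lambda(t)\le P$,*
$$|\lambda\,\epsilon(t)-\mathcal E(b)|\le C\big(\lambda^{-1}+(\lambda/P)^{1/3}\big).$$
2. *Suppose $b=0$, and let $P^{1/3}\ll\lambda_P\ll P$. At times when $\lambda(t)=\lambda_P$, the variable $\sqrt{P\lambda_P}\,\epsilon(t)$ converges in law to $\mathcal E(Z)$. Here $Z\in T$ is centered Gaussian with covariance $(4\log2-2)\Sigma^{-1}$, where $u\cdot\Sigma u=\int u(x)^2d\nu$.*
3. *The samples can be coupled with the Poisson process so that, for every $s_0>0$,*
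$$\sup_{t:\ \lambda(t)\ge s_0P}\big|P\,\epsilon(t)-\Phi(\lambda(t)/P)\big|\longrightarrow0$$
*in probability, uniformly over admissible flows.*

**Connection to the end-of-training law.** If $b\ne0$, the curve starts on the power law $\mathcal E(b)/\lambda$, which does not depend on $P$. It crosses over at $\lambda$ of order $P$ and ends at $(\Phi(\infty)+o(1))/P$. Thus $\gamma_1=\gamma_2=\gamma=1$. Against the weight norm $\|\theta\|$, the exponents become $\gamma_1=D$ and $\gamma_2=1/D$, with the same product.

If $b=0$, the early law is $\epsilon\sim(P\lambda)^{-1/2}$, so the early curves collapse only after multiplication by $\sqrt P$. D'Amico et al. observed the first behavior in deep networks and the second in perceptrons. In our setting both occur at every depth, and the balance of the classes at the boundary decides between them.

**Main result 3: Random initialization.** For wide networks, admissibility can be proved.

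**Theorem 3.** *In (1), let $d,r\ge2$ and let hidden layer $l$ have width at least $\binom{d+r^l}{d}$. Draw $\theta_0$ with independent standard Gaussian hidden weights and zero readout. For almost every teacher, under (A2), and for almost every $\theta_0$, there is $\beta_0$ independent of $P$ with the following property. For each $\beta\ge\beta_0$, with probability tending to one, every steepest flow from $\beta\theta_0$ is admissible with $R=2\beta\|\theta_0\|$.*

At these widths $T$ is all of $f^{*\perp}$. For given $k$, teacher polynomial and data, the master curve is therefore the same for all such depths and widths.

**Main result 4: Leaky ReLU networks near the teacher.** Consider a bias-free fully connected network with $D$ layers and $\sigma(z)=\max(z,\alpha z)$, $0<\alpha<1$. Steepest flows are defined with Clarke gradients. Let $\lambda=(\sum_{\rm paths}\prod W^2)^{1/2}$ be the path norm.

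Rescaling the neurons writes the network as $\lambda$ times a *normalized* network, whose rows are unit vectors. Let $T$ be the tangent space of this product of spheres at the normalized teacher $f^*$. For $u\in T$, let $u(x)$ be the derivative of the output along $u$. Define $\mathcal E$, $b$ and $\Phi(s)$, $s<\infty$, as before.

**Theorem 4.** *Let the widths $d=n_0,\dots,n_D=1$ drop by at least $3$ at each layer. Let $p_\pm$ be Lipschitz, compactly supported and positive at the origin. For almost every teacher, all $K,\delta>0$ and all $0<s_0<s_1$, there are $C,\Lambda$ such that the following holds for large $P$, with probability at least $1-\delta$ under a suitable coupling.*

*Let a steepest flow start with $\Lambda\le\lambda(0)\le\sqrt P$, with $\|\theta(0)\|^D\le K\lambda(0)$, and with normalized weights within $K/\lambda(0)$ of the teacher's. Then it reaches $\lambda=s_1P$, and until that time*

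$$|\lambda\epsilon-\mathcal E(b)|\le C\big(\lambda^{-1/4}+(\lambda/P)^{1/3}\big)\ \text{ if }\lambda\ge2\lambda(0),\qquad |P\epsilon-\Phi(\lambda/P)|\le\delta\ \text{ if }\lambda\ge s_0P .$$

## 4 Discussion

**Summary of results.** For polynomial networks with a generic teacher, under (A1) and (A2):

- Below a fixed loss level and beyond a fixed norm, **training tracks the global fixed-norm minimizer**.
- The early learning curve is a **power law in the norm**, with exponent $1$ or $1/2$.
- At large $P$, **the curves collapse onto the learning curve of a perceptron**, up to the end of training.

**Possible implications.** In this regime, the optimizer and the initialization set how fast the curve is traversed, while its shape depends only on $T$ and $\nu$. The experiments of D'Amico et al. show exponents that vary with the optimizer. This suggests that they lie outside the regime, for example because the number of relevant parameters still grows with $P$.

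**Limitations.** The architecture is fixed, which gives $\gamma=1$, so we do not explain the fractional exponents measured on images. The constants depend on the architecture and the teacher. Genericity is relative to the student's class and does not cover a narrow teacher embedded in a wide student. Time is continuous, and labels are binary and noiseless. The collapse is proved for $\lambda$; for the weight norm we obtain exponents only. The master curve is random, and we do not prove that it has an interior minimum. Theorem 4 is local and stops at norms of order $P$.

**Final remarks.** The next question is whether tracking survives when the dimension of $T$ grows with the norm. That is where fractional exponents could arise.

# Appendix

The constants $c,C>0$ may change from line to line and never depend on $P$, $\lambda$ or $t$. We write $h=|f^*(x)|$ and $\tau=1/\lambda+1/P$. The vector $\psi_i\in T$ is defined by $\psi_i\cdot u=y_iu(x_i)$.

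## A Geometry near a generic teacher

We use the following theorem of Kurdyka, Orro and Simon (2000). Let $\Psi:\mathbb R^N\to\mathbb R^n$ be polynomial, and let $\sigma_n$ denote the $n$-th singular value. Let $K(\Psi)$ be the set of limits of $\Psi(\theta_j)$ along sequences with $(1+\|\theta_j\|)\,\sigma_n(d\Psi(\theta_j))\to0$. Then $K(\Psi)$ has Lebesgue measure zero.

**Lemma 5.** *For almost every $\theta^*$, a neighborhood of $f^*$ in the unit sphere of $\mathcal V$ is parametrized by its orthogonal projection $v$ onto $T$, through a smooth map $g(v)=f^*+v+O(|v|^2)$. On the cone over this neighborhood, called the chart, use the coordinates $f=\lambda g(u/\lambda)$, so that $u=\lambda v$. There is $c_0>0$ such that, for every smooth $H(\lambda,u)$ and every $\theta$ with $F(\theta)$ in the chart,*

$$\|\theta\|\,\|\nabla_\theta H\|_*\ge D\,M,\qquad M:=\max\big(a,\ c_0\lambda|\nabla_uH|\big),\qquad a:=-\lambda\partial_\lambda H-u\cdot\nabla_uH. \tag{4}$$

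*Proof.* The Zariski closure $Y$ of the image of $F$ is irreducible. Its dimension $m+1$ is the generic rank of $dF$. Choose a linear map $\Pi:\mathcal Q\to\mathbb R^{m+1}$ such that $\Pi F$ has rank $m+1$ somewhere, and hence almost everywhere.

The preimage of $K(\Pi F)$ under $\Pi F$ is then null. The preimage under $F$ of the singular locus of $Y$ is a proper algebraic set, so it is also null. Take $\theta^*$ outside both sets, with $F(\theta^*)\ne0$.

Near $F(\theta^*)$, the set $Y$ is a manifold, and $F$ is a submersion onto it at $\theta^*$. So $\mathcal V=Y$ there, and $\Pi$ gives local coordinates. A cone is transversal to spheres, which yields $g$.

Since $\Pi F(\theta^*)\notin K(\Pi F)$, *every* $\theta$ with $F(\theta)$ near $F(\theta^*)$ satisfies $(1+\|\theta\|)\sigma_{m+1}(d(\Pi F)(\theta))\ge c$. Such $\theta$ also satisfy $\|\theta\|\ge c$. Each tangent vector $\dot f$ of $\mathcal V$ at $F(\theta)$ therefore equals $dF(\theta)\xi$ for some $\xi$ with $\|\xi\|\le C\|\theta\||\dot f|/\lambda$. By homogeneity this holds on the whole chart.

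Taking $\dot f$ in the $u$ directions gives the bound by $c_0\lambda|\nabla_uH|$. Euler's identity $\theta\cdot\nabla_\theta H=-Da$ gives the bound by $a$. ∎

**Lemma 6.**

1. *We have $\Pr(h\le z)\le Cz$. If $|\chi|+|\nabla_x\chi|\le Ce^{-z/2}$ for bounded $x$, then*
$$\lambda\,\mathbb E\chi(\lambda h,x,y)=\int\!\!\int_0^\infty\chi(z,x,y)\,dz\,d\nu+O(1/\lambda).$$
2. *A nonzero $w\perp f^*$ is nonzero $\nu$-almost everywhere. On $f^{*\perp}$ we have $\mathcal E(w)\ge c|w|$, $\mathcal L(w)\ge c|w|^2$ and $\nabla^2\mathcal L\succ0$.*
3. *For small $v$, $\epsilon(g(v))=\mathcal E(v)+O(|v|^2)$ and $\mathbb E(-yg(v)(x))_+\ge c|v|^2$.*
4. *Almost surely, any $m$ of the Poisson vectors $\psi_i$ are linearly independent. Moreover, there are finitely many Poisson points such that each unit $w\perp f^*$ has $y_iw(x_i)\le-c$ at one of them.*
5. *Order the sample by $\eta_i=Ph_i$. There is a coupling in which, almost surely, each $(\eta_i,x_i,y_i)$ converges to the $i$-th Poisson point and $\sum_i(1+\eta_i)^{-2}$ stays bounded.*

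*Proof.* The flow of $\nabla f^*/|\nabla f^*|^2$ gives coordinates $(h,\bar x,y)$ near $\Gamma$, with $\bar x\in\Gamma$ and $|x-\bar x|\le Ch$. In these coordinates the data have density $p_y(\bar x)/|\nabla f^*(\bar x)|+O(h)$ with respect to $dh\,dS$, with compact support. This proves part 1.

A nonzero $w\perp f^*$ of degree at most $k$ is coprime to $f^*$, by (A1). Their common zeros have dimension at most $d-2$, so they are $\nu$-null. Both labels have positive density on a patch of $\Gamma$, hence $\mathcal E(w)>0$. Part 2 follows by homogeneity and from $\mathcal L(w)\ge\frac12\int(-yw)_+^2d\nu$.

Errors of $g(v)$ require $h\le C|v|$, and there $yg(v)(x)=h+yv(\bar x)+O(|v|^2)$. Integrating over $h$ gives part 3.

Fewer than $m$ of the $\psi_i$ are all orthogonal to some nonzero $u\in T$. By part 2, a further one almost surely is not. This proves independence. Part 2 also gives $\nu(yw\le-2c)>0$ for every unit $w$, with $c$ uniform. Applying this to a finite net of the unit sphere completes part 4.

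The density formula gives convergence in law of the rescaled sample to the Poisson process. The sum in part 5 converges jointly, because its terms with $\eta_i>z$ have total mean $O(1/z)$. Skorokhod's representation gives the coupling. ∎

**The master curve is well defined.** By part 4, both problems in (2) are coercive, and the first is strictly convex.

Suppose $v\ne v'$ both solve the second. The constraints active at their midpoint satisfy $\psi_i\cdot(v-v')=0$. There are then at most $m-1$ of them, and they are independent. Some direction increases all of them, a contradiction.

At $v=0$ only one constraint is active, so $v_\infty\ne0$ and $\Phi(\infty)>0$.

## B The loss landscape at fixed norm

Put $H=\log L$ and $H^*(\lambda)=\log L(\hat f_\lambda)$. The *excess* of $f\in\mathcal V$ is $\Delta=H(f)-H^*(|f|)\ge0$.

**Proposition 7.** *There are $L_0,c_1,C_1>0$ with the following property. For all $\Delta_0\ge1$ and $\delta>0$ there are $C,\Lambda_1$ such that the following holds for large $P$, with probability at least $1-\delta$. For $\lambda\ge\Lambda_1$, the solution $\hat f_\lambda$ is unique and has loss at most $L_0$; call its coordinate $\hat u$. Every $f\in\mathcal V$ with $L\le L_0$ and $\Delta\le\Delta_0$ lies in the chart and satisfies:*

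- *(a) $\lambda L\ge c_1$ if $\lambda\le\sqrt P$, and $\lambda L\ge1/C$ if $PL\ge\frac12\log2$. Also $\min_iy_if(x_i)\le C\lambda/P$.*
- *(b) $M\ge[1+C_1L+C(PL)^{-1/3}]^{-1}$.*
- *(c) If $\lambda\ge\Lambda_1$, then $|u|\le C\lambda\tau$, $|\partial_\lambda H|\le C\tau$, $|u-\hat u|\le C\sqrt\Delta$ and $\sqrt\Delta\le C|\nabla_uH|$.*
- *(d) If $\Lambda_1\le\lambda\le P$, then $|\hat u-b|\le C(\lambda^{-1}+(\lambda/P)^{1/3})$.*

*Proof.* We split at $\lambda=s_*P$, where $s_*$ is small and depends on $\Delta_0$ and $\delta$. The constants $L_0,c_1,C_1,C_2,U_0,U_1,\Lambda_0$ do not depend on them.

**Step 1: a uniform expansion.** For $\mu\ge1$ and $w\perp f^*$, let $G(\mu,w)=\mu L(\mu f^*+w)$. Use the variables $(\log\mu,w)$, with $w$ in a fixed ball. Every derivative of $\ell(\mu h+yw(x))$ is $O(e^{-\mu h/2})$.

Lemma 6.1 gives $\mathbb EG=\mathcal L(w)+O(1/\mu)$ in $C^2$. The derivatives in $\log\mu$ have limit zero because $\int_0^\infty\partial_z(z\chi)\,dz=0$.

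Every derivative of $G$ has variance $O(\mu/P)$. Let $Z_j$ be the $C^2$ norm of $G-\mathbb EG$ on $2^j\le\mu\le2^{j+1}$. Sobolev embedding gives $\mathbb EZ_j^2\le C2^j/P$, and so

$$\mathbb E\sum_{2^j\le P}(P/2^j)^{2/3}Z_j^2\le C .$$

By Markov's inequality, $Z_j\le C(2^j/P)^{1/3}$ for all these $j$, with probability at least $1-\delta/3$.

In the chart, for bounded $u$, we have $(\log\mu,w)=(\log\lambda,u)+O(1/\lambda)$ in $C^2$. Writing $\bar L=\mathbb EL$, we obtain for $\lambda\le P$

$$\lambda\bar L=\mathcal L(u)+O(1/\lambda),\qquad \lambda(L-\bar L)=O\big((\lambda/P)^{1/3}\big), \tag{5}$$

in $C^2$ with respect to $(\log\lambda,u)$. The first constant depends only on the radius of the ball.

**Step 2: localization for $\lambda\le s_*P$.** Choose $U_0$ so that $\mathcal L(w)\ge4\mathcal L(0)$ on $|w|=U_0$. For $\Lambda_0\le\lambda\le s_*P$, Step 1 makes $G(\lambda,\cdot)/\mathcal L$ lie between $3/4$ and $3/2$ on $|w|\le U_0$. Since $G$ is convex in $w$, it follows that $G(\lambda,w)\ge c_1(1+|w|)$ for all $w\perp f^*$.

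Write $f=\mu f^*+w$ with $|f|=\lambda$. Since $\mu\le\lambda$ and $yf^*\ge0$,

$$\lambda L(f)\ge G(\lambda,w)\ge c_1(1+|w|). \tag{6}$$

For small $L_0$, the bound $L\ge\ell(C\lambda)$ forces $\lambda\ge\Lambda_0$. Then (6) gives $\lambda\ge c_1/L_0$ and $|w|/\lambda\le L_0/c_1$, so $f/\lambda$ is close to $\pm f^*$.

With probability tending to one, half of the $h_i$ exceed a fixed positive number. A function close to $-f^*$ in direction would misclassify these points and have $L\ge\frac12\log2$. Hence $f$ is in the chart, with $|v|\le L_0/c_1$.

Finally, $\Delta\le\Delta_0$ gives $\lambda L\le e^{\Delta_0}G(\lambda,0)\le\frac32e^{\Delta_0}\mathcal L(0)$. By (6), $|u|\le|w|\le U$, with $U$ depending only on $\Delta_0$. We apply Step 1 on a ball much larger than $U$, $U_0$, $U_1$ and $|b|$.

**Step 3: derivatives for $\lambda\le s_*P$.** First let $|u|\ge U_1\ge1$. The margin $q=yf(x)$ satisfies $u\cdot\nabla_uq=q-\lambda h+O(\lambda|v|^2)$. Convexity gives $\ell'(q)(q-\lambda h)\ge\ell(q)-\ell(\lambda h)$. Also

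$$\mathbb E|\ell'(q)|\le\mathbb E\min(1,e^{C|u|-\lambda h})\le C|v|.$$

Hence, with a constant independent of $\Delta_0$ and $\delta$,

$$u\cdot\nabla_u\bar L\ge\bar L-C/\lambda-C\lambda|v|^3 .$$

Lemma 6.3 gives $\bar L\ge c\lambda|v|^2=c|u|^2/\lambda$. The right side is therefore at least $\bar L/2$ if $U_1$ is large and $L_0$ is small. For small $s_*$, (5) and (6) give $u\cdot\nabla_uL\ge L/4$. Thus $M\ge c_0/(4|v|)\ge1$.

Now let $|u|\le U_1$. Either $M\ge1$, or $|u\cdot\nabla_uH|\le U_1/(c_0\lambda)$. By (5), $-\lambda\partial_\lambda H=1+O(1/\lambda)+O((\lambda/P)^{1/3})$. In all cases, therefore,

$$M\ge1-C_2/\lambda-C(\lambda/P)^{1/3}\ge\tfrac12 .$$

Together with $c_1\le\lambda L\le C$, this proves (b) in this range.

For $\lambda\ge\Lambda_1$ large and $s_*$ small, (5) makes $\lambda L$ uniformly strongly convex on the ball and keeps it between positive constants. Uniqueness, (c) and (d) follow in this range. Also $L(\lambda f^*)\le L(\Lambda_1f^*)\le L_0$ for all $\lambda\ge\Lambda_1$.

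**Step 4: first derivatives for $s=\lambda/P\ge s_*$.** Work in the coupling of Lemma 6.5. In Steps 4 and 5, the constants and the lower bound on $P$ may depend on the realization. They are almost surely finite, so deterministic values work with probability at least $1-\delta/3$. These two steps hold for any fixed $s_*>0$.

Write $q_i=y_if(x_i)$ and $S=PL=\sum_i\ell(q_i)$. Lemma 6.4 gives, for every $f$,

$$\min_iq_i\le C\lambda/P-c|w| .$$

This completes (a), because $\lambda L=sS$.

We have $S(\lambda f^*)\le\sum_ie^{-s_*\eta_i}\le C$. So $\Delta\le\Delta_0$ implies $S\le C$, then $q_i\ge-C$ for all $i$, and then $|w|\le Cs$. As in Step 2, $f$ is in the chart.

Let $\mathcal B=\{|u|\le Cs\}$ contain the unit neighborhood of all such points. On $\mathcal B$,

$$|q_i-s\eta_i|\le Cs,\qquad\nabla_uq_i=\psi_i+O(\tfrac1P),\qquad\nabla_u^2q_i=O(\tfrac1\lambda),\qquad P\partial_\lambda q_i=\eta_i+O(\tfrac1P).$$

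Since $S\ge\ell(q_1)\ge\frac12e^{-Cs}$, the weights $\pi_i=|\ell'(q_i)|/S$ satisfy

$$\pi_i\le\ell(q_i)/S\le\min\big(1,2e^{-s(\eta_i-C)}\big)\le Ce^{-s_*\eta_i}. \tag{7}$$

Where $\Delta\le\Delta_0$, the numbers $\ell(q_i)$, $|\ell'(q_i)|$ and $\ell''(q_i)$ are comparable, so $\sum_i\pi_i\ge c$. Therefore

$$-P\partial_\lambda H=\sum_i\pi_i\big(\eta_i+O(1/P)\big)\in[c,C].$$

Since $|u|\le Cs$, either $a\ge cs/2$ or $|\nabla_uH|$ is bounded below. In both cases $M$ is bounded below. As $PL\le C$, this proves (b).

**Step 5: convexity for $s\ge s_*$.** At any minimizer $\hat u$ we have $\sum_i\pi_i\nabla_uq_i=0$. We claim that $\sum_i\pi_i(\nabla_uq_i\cdot e)^2\ge c$ for all unit $e\in T$.

If not, take a subsequence $P\to\infty$ along which this sum tends to zero, while $e$ and every $\pi_i$ converge. By (7) the tails are uniformly small. The limit weights are thus not all zero, satisfy $\sum_i\pi_i\psi_i=0$, and are supported on Poisson points with $\psi_i\cdot e=0$. By Lemma 6.4 these $\psi_i$ are linearly independent, a contradiction.

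Let $\rho=|u-\hat u|$. For $\rho\le1$, each $q_i$ changes by $O(1)$ and each gradient by $O(1/\lambda)$. So $S$ is comparable to $S(\hat u)$, and $cS(\hat u)\preceq\nabla_u^2S\preceq CS(\hat u)$. Along rays from $\hat u$, this gives $\partial_\rho H\ge c\rho$ and $\Delta\le C\rho^2$.

For $\rho\ge1$ we use the smoothed margin of Ji and Telgarsky (2021), with its sign reversed:

$$J=\log(e^S-1)=\log\sum_{\emptyset\ne I\subseteq\{1,\dots,P\}}\exp\Big(-\sum_{i\in I}q_i\Big).$$

It is convex in the margins. On $\mathcal B$ we have $\sum_i|\partial J/\partial q_i|\le\min(S,C)/(1-e^{-S})\le C$. Hence $\partial_\rho^2J\ge-C/\lambda$.

At $\rho=1$, $\partial_\rho J=\frac{S}{1-e^{-S}}\,\partial_\rho H\ge c$. Rays in $\mathcal B$ have length $O(\lambda/P)$, so $\partial_\rho J\ge c-C/P\ge c/2$ on the rest of each ray.

The loss thus increases strictly along rays, and the minimizer is unique. On the star-shaped set $\{\Delta\le\Delta_0\}$ we have $S\le C$, so $\partial_\rho H\ge c\min(\rho,1)$. It follows that $\rho\le C$, that $c\rho^2\le\Delta\le C\rho^2$, and that $|\nabla_uH|\ge c\rho$. This proves (c). For $s_*\le s\le1$, (d) follows from $|\hat u|\le C$. ∎

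## C Proof of the training-time implicit bias

Let $C_F$ be such that $\lambda\le C_F\|\theta\|^D$ for all $\theta$. Set

$$K_0=R^DL_0\,e^{C_1L_0+1},\qquad \Delta_0=1+\log_+(C_FK_0/c_1),$$

and work on the event of Proposition 7.

Applying (a) to a fixed-norm solution gives $\Delta\le\log(\lambda L/c_1)$ whenever $L\le L_0$ and $\lambda\le\sqrt P$. Since $\lambda(0)\le C_FR^D$, we get $\Delta(0)<\Delta_0$. Let $t_1\le\infty$ be the first time at which $\Delta=\Delta_0$. The loss decreases, so the proposition applies up to $t_1$.

**The weights grow no faster than the function.** A steepest flow satisfies $-\dot H=\|\dot\theta\|\,\|\nabla_\theta H\|_*$. By (4),

$$\frac d{dt}\log\|\theta\|^D\le\frac{D\|\dot\theta\|}{\|\theta\|}\le\frac{-\dot H}{M}. \tag{8}$$

Inserting (b) and integrating in $L$ gives

$$\|\theta\|^DL\le R^DL_0\exp\big(C_1L_0+3C(PL)^{-1/3}\big). \tag{9}$$

Initially $S=PL\ge\frac12\log2$. As long as this holds, (9) and (a) give $\|\theta\|^D\le C/L\le C\lambda$.

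Afterwards, put $\bar q=\ell^{-1}(S)>0$. Every margin is at least $\bar q$, and $|\ell'(q_i)|=1-e^{-\ell(q_i)}\ge\ell(q_i)(1-e^{-S})/S$. Hence

$$M\ge a=\sum_i\frac{q_i|\ell'(q_i)|}{S}\ge\bar q\,\frac{1-e^{-S}}S,\qquad \frac{d\bar q}{dt}=-\dot H\,\frac{S}{1-e^{-S}} .$$

By (8), $\|\theta\|^D/\bar q$ does not increase. It is at most $CP$ when $S=\frac12\log2$, and (a) gives $\bar q\le C\lambda/P$. So $\|\theta\|^D\le C\lambda$ up to time $t_1$.

**The excess relaxes.** Define an arc length $A$ by $\dot A=\|\theta\|^{D-1}\|\dot\theta\|$ and $A(0)=0$. Then $|\dot\lambda|\le C\dot A$. By (4) and the last bound, $-\dot H\ge c|\nabla_uH|\dot A$.

The function $H^*$ is locally Lipschitz, being a minimum of smooth functions over the compact unit sphere of $\mathcal V$. For $\lambda\geq\Lambda_1$ its derivative equals $\partial_\lambda H(\lambda,\hat u)$ wherever it exists, and this is $O(\tau)$ by (c). Using (c) again, for $\lambda\ge\Lambda_1$,

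$$\dot\Delta\le\big(-c_3\sqrt\Delta+C_3\tau\big)\dot A. \tag{10}$$

Choose $\Lambda_2\ge\Lambda_1$ so that $C_3\tau<c_3/2$ for $\lambda\ge\Lambda_2$ and large $P$. Suppose $t_1<\infty$.

- If $\lambda(t_1)>\Lambda_2$, then (10) shows that $\Delta$ does not increase just before $t_1$. This contradicts the definition of $t_1$.
- If $\lambda(t_1)\le\Lambda_2$, then $L\ge c_1/\Lambda_2$. For large $P$, (9) gives $\lambda L\le C_FK_0$, so $\Delta(t_1)<\Delta_0$. This is again a contradiction.

Hence $t_1=\infty$.

**The norm diverges.** If $L$ had a positive limit, (9) would bound $\|\theta\|$ and (b) would bound $M$ from below. By (4), $\dot L$ would then stay below a negative constant, which is impossible. So $L\to0$, and $L\ge\ell(C\lambda)$ gives $\lambda\to\infty$.

**Tracking.** Let $A_0=4\sqrt{\Delta_0}/c_3$, and let $\lambda(t)\ge\Lambda$ with $\Lambda$ large. Since $|\dot\lambda|\le C\dot A$ and $\lambda(0)\le C_FR^D$, we have $A(t)\ge A_0$.

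On the last stretch of length $A_0$ before $t$, the norm is at least $\lambda(t)/2\ge\Lambda_1$, so $\tau\le2\tau(t)$. On this stretch, (10) gives $d\sqrt\Delta/dA\le-c_3/4$ whenever $\sqrt\Delta\ge4C_3\tau(t)/c_3$. Hence $\sqrt\Delta$ reaches that level within the stretch and does not exceed it afterwards.

By (c), $|u-\hat u|\le C\tau$ at time $t$. Since $g$ is Lipschitz, this is (3), and Theorem 1 is proved. ∎

## D Proof of the scaling laws

Lemma 6.3, the bound $|v|\le C\tau$ and the tracking estimate give

$$\epsilon(t)=\mathcal E(\hat u)/\lambda+O(\tau^2). \tag{11}$$

Part 1 of Theorem 2 follows from (11) and (d).

**Part 2.** The gradient of $\lambda L$ at $u=0$ is $\frac\lambda P\sum_i\ell'(\lambda h_i)\psi_i$. Its terms are $O(\lambda/P)$. Since $b=0$, Lemma 6.1 shows that its mean is $O(1/\lambda)=o(\sqrt{\lambda/P})$. Because $\int_0^\infty\ell'^2=\log2-\frac12$, its covariance is

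$$\tfrac\lambda P\big[(\log2-\tfrac12)\Sigma+o(1)\big].$$

Lindeberg's theorem applies because $\lambda/P\to0$. By (5) and (d), the Hessian of $\lambda L$ between $0$ and $\hat u$ tends to $\nabla^2\mathcal L(0)=\Sigma/2$. So $\sqrt{P/\lambda}\,\hat u$ converges in law to $Z$. The claim follows from (11), because $\sqrt{P\lambda}\,\tau^2\to0$.

**Part 3.** Apply Steps 4 and 5 of Appendix B with $s_*\le s_0$. The vector $\hat u/s$ stays in a fixed ball, and it maximizes

$$Q_P(s,v)=-\frac1s\log\sum_i\ell\big(sP\,y_i\,g(v/P)(x_i)\big).$$

Define $Q(s,v)$ in the same way from the Poisson margins $\eta_i+\psi_i\cdot v$. The localization argument of Step 4 also keeps its maximizer $v_s$ in a fixed ball.

By (7), the terms of large index carry a uniformly small fraction of either sum. Each fixed margin $Py_ig(v/P)(x_i)$ converges uniformly on the ball. Since $|(\log\ell)'|\le1$, changing the margins by at most $z$ changes $Q$ by at most $z$. Hence $Q_P\to Q$ uniformly for $s\ge s_0$ and $v$ in the ball.

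The function $Q$ extends continuously to $s=\infty$, with value $(\min_i[\eta_i+\psi_i\cdot v])_+$. For each $s$ in the compact interval $[s_0,\infty]$ its unique maximizer is $v_s$. Therefore $\sup_{s\ge s_0}|\hat u/s-v_s|\to0$ almost surely.

By (11), $P\epsilon(t)=\mathcal E(\hat u/s)+O(1/P)$ on an event of probability at least $1-\delta$. As $\delta$ is arbitrary, Theorem 2 follows. ∎

## E Wide networks from random initialization

We use the lazy-training argument of Chizat et al. (2019), only until the loss reaches $L_0$.

Almost surely, the activations of layer $l$ span all polynomials of degree at most $r^l$. By induction, each activation is the $r$-th power of a nondegenerate Gaussian polynomial of degree at most $r^{l-1}$. Such powers span the larger space, because they include all $r^l$-th powers of affine forms. So each new neuron almost surely avoids any given proper subspace. Thus $dF(\theta_0)$ is onto $\mathcal Q$, and $F(\theta_0)=0$.

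By homogeneity there is $\rho\in(0,\|\theta_0\|)$ such that, on the ball $\|\theta-\beta\theta_0\|\le\rho\beta$,

$$\|\nabla_\theta L\|_*\ge c\beta^{D-1}|\nabla_fL|,\qquad|\dot f|\le C\beta^{D-1}\|\dot\theta\| .$$

Fix $\lambda_0$ such that $L(\lambda_0f^*)\le L_0/2$ with probability tending to one. While $L>L_0$, convexity in $f$ gives $|\nabla_fL|\ge L_0/(2|f|+2\lambda_0)$.

Let $A=\beta^{D-1}\int\|\dot\theta\|\,dt$. Inside the ball, $|f|\le CA$ and $-dL/dA\ge c/(1+A)$. The loss starts at $\log2$, so $A$ stays below a constant $A_1$, independent of $\beta$ and $P$, while $L>L_0$.

If $\rho\beta^D>A_1$, the flow cannot leave the ball during this phase. Its gradient is bounded below there, so it reaches $L_0$ in finite time. This proves Theorem 3. ∎

## F Leaky ReLU networks

Let $g(v)$ be the normalized network whose rows project to $v\in T$, and put $u=\lambda v$. For a hidden neuron $j$ of the teacher, let $z_j$ be its preactivation, $w_j$ its row, and $B_j=\partial f^*/\partial\sigma(z_j)$. For almost every teacher, all minors of all weight matrices are nonzero, and $B_j\ne0$ for every activation pattern.

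**The boundary layer.** Input space splits into finitely many polyhedral cones on which the teacher's preactivations are linear. On each cone the map to any layer is onto, so $f^*$ and each $z_j$ are linearly independent. With $\kappa=\min_j|z_j|$, this gives

$$\Pr(h\le z,\ \kappa\le z')\le Czz'. \tag{12}$$

Within the support, the slices of a cone at levels $h$ and $0$ differ, after translation, by area $O(h)$. So parts 1 and 5 of Lemma 6 hold cone by cone. The student has the teacher's activation pattern unless $\kappa\le C|v|$. By (12), $\epsilon(g(v))=\mathcal E(v)+O(|v|^2)$ still holds.

**Every direction moves the boundary.** As in the identifiability argument of Phuong and Lampert (2020), we read the weights from the bends. Suppose $u=(\dot W_l)\in T$ vanishes on all facets of $\Gamma$. We show $\dot W_l=0$ by induction on $l$.

Let $j$ be a neuron in hidden layer $l$, and let $\mathbf a(x)$ be the input of that layer. Call $x\in\Gamma$ a *corner* if $z_j$ is the only hidden preactivation that vanishes there. At a corner, $\Gamma$ has facets on both sides of $\{z_j=0\}$, and $u(\cdot)$ jumps by $(1-\alpha)B_j\,\dot w_j\cdot\mathbf a(x)$. Hence $\dot w_j\cdot\mathbf a(x)=0$ at every corner.

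Since the minors are nonzero and the widths decrease, every fiber of a weight matrix contains vectors without zero coordinates. Also, $\sigma$ is a bijection. We can therefore build corners by working backward from the output value $0$. At layer $l$ the drop in width lets us set $z_j=0$ and prescribe the signs of two other neurons. Choose $(+,+)$ for one corner and $(+,-)$ for another, keeping the same preactivations in later layers.

Near either corner, the vectors $\mathbf a(x)$ of corners fill an open subset of

$$\Big\{\mathbf a:\ w_j\cdot\mathbf a=0,\ \sum_{i\ne j}B_i\,\sigma'(z_i)\,w_i\cdot\mathbf a=0\Big\}.$$

The rows $w_i$ are independent, so the two sign choices give distinct hyperplanes of $w_j^\perp$. These span $w_j^\perp$, so $\dot w_j$ is parallel to $w_j$. It is also orthogonal to $w_j$, and hence zero.

For the readout, $u(x)=\dot W_D\,\mathbf a(x)$ vanishes on an open subset of $W_D^\perp$, so $\dot W_D=0$. Every facet reaches the origin, where both densities are positive. Therefore $\mathcal E(u)\ge c|u|$, and $\mathcal L$ is coercive with positive definite Hessian on $T$.

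**The tangent perceptron.** Let $\tilde L=\frac1P\sum_i\ell(\lambda h_i+\psi_i\cdot u)$, with minimizer $\tilde u(\lambda)$ and logarithmic excess $\tilde\Delta$.

For $\lambda\le s_*P$, Step 1 of Appendix B applies to $\lambda\tilde L$. For $\lambda=sP$, the coupling makes $\lambda\tilde L$ converge to $s\sum_i\ell(s\eta_i+\psi_i\cdot u)$, in $C^2$ on compact sets of $(s,u)$. This limit is coercive in $u$, with positive definite Hessian.

So, with probability at least $1-\delta/3$, the following hold for $\Lambda_1\le\lambda\le s_1P$. By convexity, $\lambda\tilde L\ge c(1+|u|)$. On a given ball, $\lambda\tilde L$ is bounded in $C^1$ and uniformly strongly convex, and

$$-\lambda\partial_\lambda\log\tilde L\ge\max\big(c,\ 1-C/\lambda-C(\lambda/P)^{1/3}\big).$$

Moreover $\tilde u$ obeys the bound in (d), and $\tilde u(sP)/s\to v_s$ uniformly on $[s_0,s_1]$.

**The kinks.** For bounded $u$, an example with $\kappa_i>C/\lambda$ has margin $\lambda h_i+\psi_i\cdot u+O(1/\lambda)$, in $C^1$ with respect to $(\log\lambda,u)$. The other examples contribute to $\lambda L$, to $\lambda\tilde L$ and to their Clarke gradients at most

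$$C\frac\lambda P\sum_ie^{-\lambda h_i/2}\,\mathbf 1\{\kappa_i\le C/\lambda\}.$$

By (12), the supremum of this over $2^j\le\lambda\le2^{j+1}$ has mean $O(2^{-j})$. Sum with weights $2^{j/2}$ and apply Markov's inequality. With probability at least $1-\delta/3$, we get $\lambda L=\lambda\tilde L+O(\lambda^{-1/2})$ throughout the range, together with first derivatives.

**The dynamics.** The loss is locally Lipschitz and definable in an o-minimal structure. Hence $\dot L=\xi\cdot\dot\theta$ for every Clarke gradient $\xi$ and almost every $t$ (Davis et al., 2020).

The teacher has no zero weight. Changing $v$ at fixed neuron scales thus changes each weight by a relative amount $O(|dv|)$, which gives (4). The path norm is the Euclidean norm of a homogeneous polynomial map of degree $D$, which gives $|\dot\lambda|\le C\dot A$.

Put $\Delta=\log L-\min_u\log\tilde L=\tilde\Delta+O(\lambda^{-1/2})$. Choose $\Delta_0$ so that $\tilde\Delta(0)\le\Delta_0-1$ for all allowed starts. Choose $U$ so that $\tilde\Delta\le\Delta_0+1$ implies $|u|<U$.

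Consider the flow while $|u|\le U$ and $\Lambda_2\le\lambda\le s_1P$, with $\Lambda_2$ large. Then $c\le\lambda L\le C$. As in Step 3 of Appendix B,

$$1/M\le1+C\sqrt L+C(PL)^{-1/3}.$$

Integrating (8) gives $\|\theta\|^D\le C\lambda$. The derivation of (10) now yields

$$\dot\Delta\le\big(-c\sqrt{\Delta_+}+C\lambda^{-1/4}\big)\dot A .$$

So $\Delta\le\Delta_0$, and $|u|$ never reaches $U$. Since $L$ decreases, $\lambda\ge c\lambda(0)>\Lambda_2$ when $\Lambda$ is large. The gradient is bounded below in the region, so the flow leaves it, and it can do so only at $\lambda=s_1P$.

The tracking argument of Appendix C gives $|u-\tilde u|\le C\lambda^{-1/4}$ whenever $\lambda\ge2\lambda(0)$. Thus $\lambda\epsilon=\mathcal E(\tilde u)+O(\lambda^{-1/4})$. The two estimates on $\tilde u$ complete the proof of Theorem 4. ∎
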